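\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}[theo]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcommand{\bj}{\mathbf j}

\title{Selfnormalization and minimax rates for supremum norms of sparsely observed curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastian (2026) tests for a relevant change in the supremum norm by extrapolating a soft maximum over several smoothing levels. In that work the curves are fully observed, and a power-law expansion of the near-extreme volume serves to control a bias. We ask how much information this expansion carries when each of the $n$ curves is seen at only $N$ noisy random points on average. For $s$-H\"older contrasts, $1/4\le s\le1$, with near-extreme volume $Ku^\alpha\{1+O(u^\rho)\}$, $0\le\alpha<1$, we determine the minimax exponent for the size of the change. It always exceeds the exponent $s/(2s+1)$ for estimating the contrast at a single known point. For $\alpha>0$ it has infinitely many phase transitions in $\rho$, and in each phase of finite order our bounds match up to constants. In the first phase we also construct an asymptotically exact selfnormalized test. For a Lipschitz contrast with a plateau and $\rho>1/2$, this test detects alternatives of order $n^{-1/2}$ from an average of one measurement per curve.
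\end{abstract}

\section{Introduction}

Inference for a functional time series in the supremum norm usually starts from a uniform estimate of the mean functions. If the mean changes from $\mu_1$ to $\mu_2$, one estimates $d=\mu_1-\mu_2$ and uses the estimate to test the relevant hypotheses
\begin{equation}\label{eq:hyp}
H_0(\Delta):M\le\Delta\quad\text{versus}\quad H_1(\Delta):M>\Delta,\qquad M=\norm d .
\end{equation}
Dette, Kokot and Aue (2020) calibrate such a test by a bootstrap. Selfnormalization (Shao, 2010) avoids the estimation of long-run covariances, and was developed for relevant hypotheses in $L^2$ by Dette, Kokot and Volgushev (2020). Bastian (2026) extended it to \eqref{eq:hyp} by means of the soft maximum
\[
\Psi_\beta(d)=\beta^{-1}\log Z_\beta(d),\qquad Z_\beta(d)=\int_0^1\{e^{\beta d(t)}+e^{-\beta d(t)}\}\,dt .
\]
Its bias is governed by the near-extreme volume $F(u)=|\{t:M-|d(t)|\le u\}|$, where $|\cdot|$ is Lebesgue measure. If $F$ follows a power law near zero, three values of $\beta$ can be combined, in the manner of Schucany and Sommers (1977), so that the leading bias cancels.

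Often each curve is measured only at about $N$ points, and with error. A mean function of smoothness $s$ can then be recovered at the rate $n^{-1/2}+(nN)^{-s/(2s+1)}$ at best. See Cai and Yuan (2011), and Berger, Hermann and Holzmann (2023) for the supremum norm. Cai and Hu (2024) construct simultaneous bands for $d$ under general sampling schemes. These reach the parametric rate only if $N$ exceeds roughly $n^{1/(2s)}$. Over a H\"older class little is gained by asking for the maximum alone (Lepski, 1993; see also the discussion in Belitser, Ghosal and van Zanten, 2012). Under uniform sampling, growth conditions on $F$ do not improve the exponent for finding a near-maximizer either (Wang, Balakrishnan and Singh, 2018).

The purpose of this paper is to show that the expansion behind Bastian's bias correction does improve the rate for $M$, and to find out by how much. Suppose that $F(u)=Ku^\alpha\{1+O(u^\rho)\}$. For $\alpha>0$ the exponent $s/(2s+1)$ is replaced by
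\[
r^*=\inf_{k\in\mathbb N}\ \frac{1+\rho}{\bigl(1+\frac\rho k\bigr)\bigl(2+\frac1s-\frac1{ks}\bigr)+\frac\alpha k},
\]
and for $s>1/4$ every integer $k$ is the minimizer on some interval of values of $\rho$. The gain arises because $M$ can be extrapolated from the volumes of level sets well below the maximum. The integer $k$ arises because these volumes can be altered by fine oscillations which are visible only in moments of order $k$ and higher.

Several of our tools have close precedents. The condition on $F$ is the second-order condition of Hall (1982) for the endpoint of a distribution, and Girard, Guillou and Stupfler (2012) estimate an endpoint from high moments. In those papers the distribution is sampled directly. Lepski, Nemirovski and Spokoiny (1999) estimate $L^k$ norms of a regression function, with exponent $s/(2s+1-1/k)$ for fixed even $k$. We use their ideas of unbiased polynomial estimation and of priors with matching moments. Haar expansions of nonlinear functionals, truncated across several scales, go back to Kerkyacharian and Picard (1996) and Robins et al.\ (2008). Our product estimator of an exponential is the Poisson estimator used by Beskos et al.\ (2006), and our normalizer is the group $t$-statistic of Ibragimov and M\"uller (2010).

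Our main contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We estimate $Z_\beta(d)$ from sparse measurements, with temporal dependence and an unknown break, accurately enough for extrapolation in $\beta$. The resulting estimator of $M$ is polynomially faster than pointwise estimation when the design is sparse.
\item We prove matching lower bounds. The main step constructs two priors on H\"older functions whose joint moments agree up to a given order, while the value distribution of every realization is prescribed exactly.
\item We give an asymptotically exact selfnormalized test in the first phase. This phase contains nondegenerate isolated extrema and plateaus with linear flanks, and the test is valid for every $N\ge1$.
\end{enumerate}

\section{Methodology}

Let $X_1,\dots,X_n\in C([0,1])$ satisfy $X_i=\mu_1+\epsilon_i$ for $i\le n_0$ and $X_i=\mu_2+\epsilon_i$ for $i>n_0$. Here $n_0=\lfloor n\tau_0\rfloor$, and $\tau_0\in(0,1)$ is unknown. We observe
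\[
(T_{ij},Y_{ij}),\qquad Y_{ij}=X_i(T_{ij})+\xi_{ij}.
\]
Fix $s\in[1/4,1]$, $\alpha\in[0,1)$, $\rho>0$ and $L\ge1$. Let $\mathcal D=\mathcal D(s,\alpha,\rho,L)$ be the set of functions $d$ with $|d(t)-d(t')|\le L|t-t'|^s$ and $1/L\le M\le L$ for which some $K\in[1/L,L]$ satisfies
\begin{equation}\label{eq:F}
|F(u)-Ku^\alpha|\le Lu^{\alpha+\rho},\qquad u>0.
\end{equation}
The case $\alpha=0$ is that of a plateau of measure $K$. In this case our $\rho$ is the exponent called $\alpha$ in the plateau expansion of Bastian (2026).

\begin{assumptions}\label{ass}~
\begin{enumerate}[label=(A\arabic*),leftmargin=3.2em]
\item The linearly interpolated process $v\mapsto n^{-1/2}\sum_{i\le nv}\epsilon_i$ converges weakly in $C([0,1];C([0,1]))$ to a centered Brownian motion $\mathbb B$.
\item The sequence $(\epsilon_i)$ is centered, stationary and ergodic, and $\E\norm{\epsilon_1}^4<\infty$.
\item The sets $\{T_{ij}\}_j$ are independent Poisson processes on $[0,1]$ with known constant intensity $N\ge1$. The $\xi_{ij}$ are iid and centered, with positive variance and finite fourth moment. Curves, design and measurement errors are independent.
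\item $d=\mu_1-\mu_2\in\mathcal D$ and $\norm{\mu_2}\le L$.
\end{enumerate}
\end{assumptions}

Condition (A1) is the invariance principle of Bastian (2026). We allow $N$, $\mu_1$ and $\mu_2$ to depend on $n$ in any way, so that the rates below are uniform over $\mathcal D$. Condition \eqref{eq:F} does not restrict the number or the arrangement of the extremal points.

Define $e_\infty=2+1/s$ and
\begin{equation}\label{eq:ek}
e_k=\Bigl(1+\frac\rho k\Bigr)\Bigl(2+\frac1s-\frac1{ks}\Bigr)+\frac\alpha k,\qquad r_k=\frac{1+\rho}{e_k},\qquad r_\infty=\frac{1+\rho}{e_\infty}.
\end{equation}
Put $r^*=\inf_kr_k$ if $\alpha>0$, and $r^*=\min(r_1,r_\infty)=\min(1/2,r_\infty)$ if $\alpha=0$. Since $e_k<(1+\rho/k)e_\infty$, we always have $s/(2s+1)<r^*\le1/2$.

\subsection{Estimating the soft maximum}

Fix $0<r\le r^*$, with $r<r_\infty$ if $\alpha>0$. For a factor $1\le\kappa_n\le\log n$ set
\[
\nu=\min(nN,n^{1/(2r)}),\qquad \eta=\nu^{-r}=\max\{n^{-1/2},(nN)^{-r}\},\qquad\beta=\kappa_n\eta^{-1/(1+\rho)} .
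\]
Let $h$ be the power of two in $[\nu^{-1/(2s+1)},2\nu^{-1/(2s+1)})$, and put $\theta=h\beta^\alpha$.

\paragraph{Locating the break}
Assign each measurement by a fair coin to a pilot sample or to a main sample. Divide $[0,1]$ into $B=\lceil\log n\rceil$ equal bins. Let $V_i\in\mathbb R^B$ contain the binwise sums of the pilot responses of curve $i$, multiplied by $2B/N$. Let $\hat n_0$ maximize $\norm{\sum_{i\le m}(V_i-\overline V_n)}$ over $1\le m<n$.

We index the main sample by $x=(i,j)$ and define
\[
W_x=\frac{2Y_{ij}}{N\hat n_0}\quad(i\le\hat n_0),\qquad W_x=-\frac{2Y_{ij}}{N(n-\hat n_0)}\quad(i>\hat n_0).
\]

\paragraph{A product estimator and its corrections}
Exponentiating a histogram creates a bias through the variance of the histogram. We avoid it by using products. With $I$ running over the dyadic intervals of length $h$, let
\[
\widehat Z_b^0=h\sum_I\Bigl\{\prod_{T_x\in I}\Bigl(1+\frac{bW_x}h\Bigr)+\prod_{T_x\in I}\Bigl(1-\frac{bW_x}h\Bigr)\Bigr\}.
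\]
If $\alpha=0$ this suffices, and we put $\widehat Z_b=\widehat Z_b^0$ and $J=0$.

If $\alpha>0$, the variation of $d$ inside the intervals matters. Call the dyadic intervals of length $2^{-j}h$ the cells of level $j$. Let $P_j(t,y)$ equal $2^j/h$ if $t$ and $y$ share such a cell, and zero otherwise. Put $Q_j=P_j-P_{j-1}$, and use the same letters for the integral operators. For $\bj=(j_1,\dots,j_k)\in\mathbb N^k$ write $|\bj|=\sum_lj_l$ and $j^*=\max_lj_l$, and define
\[
U^b_{\bj}(t)=\partial_{z_1}\cdots\partial_{z_k}\Big|_{z=0}\ \prod_x\Bigl[1+bW_x\Bigl\{P_0+\sum_{l=1}^kz_lQ_{j_l}\Bigr\}(t,T_x)\Bigr].
\]
Let $J\ge0$ be the smallest integer with $(2^{-J}h)^s\le\eta$, and fix an integer $\bar k>\rho r/(r_\infty-r)$. Let $\mathcal J_k$ consist of those $\bj\in\{1,\dots,J\}^k$ in which $j^*$ occurs at least twice and
\begin{equation}\label{eq:keep}
\theta^{1/2}2^{(|\bj|-j^*)/2}\le2^{-s|\bj|}.
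\end{equation}
This rule keeps a term when our bound on its standard deviation is below our bound on its mean. We set
\[
\widehat Z_b=\widehat Z_b^0+\sum_{k=2}^{\bar k}\frac1{k!}\sum_{\bj\in\mathcal J_k}\int_0^1(U^b_{\bj}+U^{-b}_{\bj})\,dt .
\]

In both cases we apply Bastian's three-level correction with the levels $\beta,2\beta,4\beta$:
\[
\widehat M=\beta^{-1}\bigl(\log\widehat Z_\beta-2\log\widehat Z_{2\beta}+\log\widehat Z_{4\beta}\bigr).
\]
We put $\widehat M=0$ whenever this expression is undefined.

\begin{theo}[Rate of the extrapolated soft maximum]\label{theo:upper}
Suppose that Assumptions~\ref{ass} hold and $\kappa_n=1$. Then
\[
\widehat M-M=O_p\bigl(n^{-1/2}+(nN)^{-r}\bigr).
\]
\end{theo}

\subsection{Optimality and phase transitions}

We state the lower bound for the testing problem. It implies the same bound for estimation.

\begin{theo}[Minimax lower bound]\label{theo:lower}
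Suppose that (A3) holds with $\xi_{ij}\sim\mathcal N(0,1)$, and that $\mu_2=0$. Suppose also that $\epsilon_i(t)=\zeta_i+\epsilon_i'(t)$, where the $\zeta_i$ are iid standard normal and independent of $(\epsilon_i')$. Let $\Delta>0$ and let $L\ge L_0(s,\alpha,\rho,\Delta)$ be large enough. Take $r=r^*$ if $r^*<r_\infty$, and any $r>r^*$ otherwise. There is $c>0$ such that for all large $n$, all $N\ge1$ and every test $\varphi$,
\[
\sup_{d\in\mathcal D:\ M\le\Delta}\E_d\varphi+\sup_{d\in\mathcal D:\ M\ge\Delta+c\{n^{-1/2}+(nN)^{-r}\}}\E_d(1-\varphi)\ \ge\ \frac12 .
\]
This remains true if $n_0$ and the law of all errors are known.
\end{theo}

Thus $r^*$ is the minimax exponent. If $r^*<r_\infty$, the minimax rate is $n^{-1/2}+(nN)^{-r^*}$ up to constants. The variables $\zeta_i$ are needed only for the term $n^{-1/2}$.

\begin{rem}[The phases]
Let $\alpha>0$. From \eqref{eq:ek} we get
\begin{equation}\label{eq:diff}
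e_k-e_{k+1}=\frac{\rho\bigl(2s+1-\frac1k-\frac1{k+1}\bigr)-(1-\alpha s)}{sk(k+1)}.
\end{equation}
Put $\rho_0=\infty$ and
\[
\rho_k=\frac{1-\alpha s}{2s+1-\frac1k-\frac1{k+1}}\ \downarrow\ \rho_\infty=\frac{1-\alpha s}{2s+1},
\]
with $\rho_1=\infty$ if $s=1/4$. Then $r^*=r_k<r_\infty$ for $\rho_k\le\rho\le\rho_{k-1}$, and $r^*=r_\infty$ for $\rho\le\rho_\infty$. For $s=1$ and $\alpha=1/2$ the transitions are at $1/3,\ 3/13,\ 6/29,\dots$ and accumulate at $1/6$. For a plateau there is a single transition, at $\rho s=1/2$.
\end{rem}

\subsection{Selfnormalization}

We now consider the first phase, by which we mean
\begin{equation}\label{eq:first}
\alpha>0\ \text{ and }\ \rho>\rho_1,\qquad\text{or}\qquad\alpha=0\ \text{ and }\ \rho s>1/2 .
\end{equation}
Here $r^*=r_1=(1+\rho)/(2+2\rho+\alpha)$. The sampling variance depends on the mean function, so it differs before and after the break. We therefore normalize with groups that contain the same share of both regimes.

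Fix $G\ge2$. Cut each of $\{1,\dots,\hat n_0\}$ and $\{\hat n_0+1,\dots,n\}$ into $G$ consecutive parts of equal size, up to rounding. Compute $\widehat M_\ell$ like $\widehat M$ from the two $\ell$th parts. In doing so, replace $\hat n_0$ and $n-\hat n_0$ in the denominators of $W_x$ by the sizes of these parts, and leave the tuning parameters unchanged. With $\overline M=G^{-1}\sum_\ell\widehat M_\ell$, define
\[
T_n^{\mathrm{SN}}(\Delta)=\frac{\sqrt G\,(\overline M-\Delta)}{\{(G-1)^{-1}\sum_\ell(\widehat M_\ell-\overline M)^2\}^{1/2}} .
\]
Let $w_b=2\sinh(bd)/Z_b(d)$ be the density of the derivative of $\Psi_b$ at $d$. Put
\[
w=w_\beta-4w_{2\beta}+4w_{4\beta},\qquad\sigma_n^2=\E\Bigl(\int_0^1w\,\mathbb B(1)\,dt\Bigr)^2 .
\]

\begin{theo}[Selfnormalized limit under sparse sampling]\label{theo:sn}
Suppose that Assumptions~\ref{ass} and \eqref{eq:first} hold, that $r=r^*$, and that $\kappa_n\to\infty$. Suppose further that $N=O(\beta^\alpha)$ or $\liminf_n\sigma_n>0$. Then $T_n^{\mathrm{SN}}(M)$ converges weakly to Student's $t_{G-1}$.

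More precisely, there are deterministic $\omega_n$ with
\[
\omega_n^2\asymp\frac1n+\frac{\beta^\alpha}{nN}\le2\kappa_n^\alpha\eta^2
\]
such that $\sqrt G(M-\Delta)/\omega_n\to\gamma\in\mathbb R$ implies weak convergence of $T_n^{\mathrm{SN}}(\Delta)$ to the $t_{G-1}$ law with noncentrality $\gamma$. The test that rejects above the $(1-\alpha_0)$-quantile of $t_{G-1}$ has limiting rejection probability $0$, $\alpha_0$ or $1$ for $\gamma=-\infty$, $0$ or $\infty$, respectively.
\end{theo}

The test is rate optimal for plateaus. Otherwise it loses the factor $\kappa_n^{\alpha/2}$, which may grow arbitrarily slowly. For bounded $N$ no nondegeneracy of the long-run covariance is needed.

\begin{rem}[Scope]~
\begin{itemize}
\item[(1)] If $r^*=r_\infty<1/2$, we determine the exponent but not possible subpolynomial factors.
\item[(2)] Exact calibration is proved only under \eqref{eq:first}. In the other phases one can reject when $\widehat M>\Delta+C_n\eta$, with $C_n\to\infty$ slowly. By Theorem~\ref{theo:upper} this conservative test detects $M\ge\Delta+2C_n\eta$.
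\item[(3)] The tuning uses $\alpha$ and lower bounds for $s$ and $\rho$. We do not treat adaptation, or designs other than (A3).
\end{itemize}
\end{rem}

\section{The Two Benchmark Geometries}

We evaluate the rates for the two geometries in the simulations of Bastian (2026). The comparison is asymptotic, and we report no simulations.

Suppose first that $d\in C^4$ has finitely many extremal points, all interior and nondegenerate. Near each of them the set $\{M-|d|\le u\}$ has its endpoints at offsets $\pm c\sqrt u+c'u+O(u^{3/2})$. Hence \eqref{eq:F} holds with $\alpha=1/2$ and $\rho=1$. Over $\mathcal D(1,1/2,1,L)$ we have $r^*=4/9$, and the parametric rate is attainable if and only if $N\gtrsim n^{1/8}$. The exponent $4/9$ is that of pointwise estimation with four derivatives. Here it holds on a class of functions that need only be Lipschitz and may have arbitrarily many extrema. Lipschitz continuity alone gives the exponent $1/3$ and the threshold $n^{1/2}$, up to logarithms.

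For the plateau design $d(t)=a\min(2t,1)$ we have $F(u)=1/2+u/(2a)$ for $u\le a$, so $(s,\alpha,\rho)=(1,0,1)$. With $N=1$, $h\asymp n^{-1/3}$ and $\beta=\kappa_nn^{1/4}$, the product estimator $\widehat Z_b^0$ yields an asymptotically exact test with power against $n^{-1/2}$-alternatives. The rate for fully observed curves is therefore kept with one measurement per curve on average.

\section{Appendix}

Throughout, $C$ denotes constants that do not depend on $n$, $N$ or $d$.

\subsection{Proof of Theorem \ref{theo:upper}}

The lemmas of this subsection hold under the conditions of Theorem~\ref{theo:upper} and under those of Theorem~\ref{theo:sn}. Put $\delta=\beta h^s$. Then
\begin{equation}\label{eq:delta}
\delta\asymp\kappa_n\nu^{-(r_\infty-r)/(1+\rho)}=O(1),\qquad\frac{\beta^2}{\nu h}\le\delta^2,\qquad\delta^2\theta\asymp\frac{\beta^{2+\alpha}}\nu,\qquad\beta\eta=\kappa_n^{1+\rho}\beta^{-\rho}.
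\end{equation}

\begin{lemma}[Break estimation]\label{lem:break}
$|\hat n_0-n_0|=o_p(\sqrt n)$.
\end{lemma}

\begin{proof}
Write
\[
\mathcal C(m)=\frac1n\sum_{i\le m}(V_i-\overline V_n)=c(m)\bar d+R(m),\qquad c(m)=\frac{m\wedge n_0}n-\frac{mn_0}{n^2},
\]
where $\bar d$ is the vector of bin averages of $d$. For large $n$ we have $\norm{\bar d}\ge1/(2L)$. Split $R=R_1+R_2$, where $R_1$ comes from the bin averages of the $\epsilon_i$ and $R_2$ from $V_i-\E(V_i\mid X_1,\dots,X_n)$. The latter vectors are conditionally independent and centered, with expected squared Euclidean norm at most $CB^2$. By (A1) and Doob's inequality, $\max_m\norm{R(m)}=O_p(B/\sqrt n)$ and
\begin{equation}\label{eq:doob}
\max_{|m-n_0|\le n^{2/3}}\norm{R(m)-R(n_0)}=o_p(n^{-1/2})+O_p(Bn^{-2/3}).
\end{equation}
Let $\lambda=c(\hat n_0)/c(n_0)\in[0,1]$, so that $1-\lambda\ge|\hat n_0-n_0|/n$. We have
\[
\mathcal C(\hat n_0)=\lambda\,\mathcal C(n_0)+(1-\lambda)R(n_0)+R(\hat n_0)-R(n_0).
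\]
Since $\norm{\mathcal C(\hat n_0)}\ge\norm{\mathcal C(n_0)}$, it follows that
\[
(1-\lambda)\{\norm{\mathcal C(n_0)}-\norm{R(n_0)}\}\le\norm{R(\hat n_0)-R(n_0)}.
\]
The term in braces is bounded away from zero with probability tending to one. This first gives $|\hat n_0-n_0|=O_p(B\sqrt n)$, and then \eqref{eq:doob} gives the claim.
\end{proof}

Let $f$ be the mean of the unobserved curves $X_i$, $i\le\hat n_0$, minus the mean of the remaining ones. Lemma~\ref{lem:break} and (A1) give $\norm{f-d}=O_p(n^{-1/2})$.

From now on we condition on the curves and the pilot sample. The points $(T_x,W_x)$ then form a Poisson process. Define $q_p$ by $\E\sum_xW_x^p\phi(T_x)=\int\phi q_p$. By (A2)--(A4),
\[
q_1=f,\qquad\norm{q_2}=O_p\bigl((nN)^{-1}\bigr),\qquad\norm{q_4}=O_p\bigl((nN)^{-3}\bigr).
\]
We may therefore work on the event where $\norm{f-d}\le\Lambda\eta$ and $\norm{q_2}\le\Lambda/\nu$, for a large fixed $\Lambda$ on which constants may depend. On this event
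\begin{equation}\label{eq:haar}
\beta\norm{P_0f-d}\le C(\delta+\beta\eta)\le C,\qquad\beta\norm{Q_jf}\le C\delta2^{-js}\quad(1\le j\le J).
\end{equation}
The second bound uses $\eta<(2^{1-j}h)^s$.

For bounded complex $\phi$ let $\Pi(\phi)=\prod_x\{1+W_x\phi(T_x)\}$. The generating functional of a Poisson process gives
\begin{equation}\label{eq:poisson}
\E\Pi(\phi)=e^{\int\phi f},\qquad\Cov\{\Pi(\phi),\Pi(\psi)\}=e^{\int(\phi+\psi)f}\bigl(e^{\int\phi\psi q_2}-1\bigr),
\end{equation}
where the covariance is bilinear. Since $\prod_x(1+C|W_x|)$ is square integrable, these identities may be differentiated in $\phi$ and $\psi$.

\begin{lemma}[Deterministic expansions]\label{lem:det}
Uniformly over $\mathcal D$, as $b\to\infty$,
\begin{equation}\label{eq:laplace}
Z_b(d)=e^{bM}K\Gamma(1+\alpha)b^{-\alpha}\{1+O(b^{-\rho})\}.
\end{equation}
For $b\in\{\beta,2\beta,4\beta\}$ we also have $Z_b(P_Jd)=Z_b(d)\{1+O(\beta^{-\rho})\}$.
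\end{lemma}

\begin{proof}
The first claim is a quantitative form of Bastian's expansion. We have $0\le Z_b(d)-\int e^{b|d|}\le1$ and $\int e^{b|d|}=e^{bM}b\int_0^\infty e^{-bu}F(u)\,du$. Now insert \eqref{eq:F}.

For the second claim, expand $\cosh(bd)$ around $bP_Jd$ on each cell $I$ of level $J$. The linear term integrates to zero, and $bd$ oscillates by at most $C$ on $I$. Hence
\[
|Z_b(d)-Z_b(P_Jd)|\le C\beta^2\sum_I\inf_Ie^{b|d|}\int_I(d-P_Jd)^2 .
\]
If $\alpha>0$, this is at most $C\beta^2\eta^2Z_b(d)$, which suffices by \eqref{eq:delta}.

If $\alpha=0$, let $\mathcal E=\{|d|=M\}$. For large $n$, $d$ is constant on $I\cap\mathcal E$. The cell average is the best constant approximation in $L^2(I)$, so $\int_I(d-P_0d)^2\le L^2h^{2s}|I\setminus\mathcal E|$, whether or not $I$ meets $\mathcal E$. The bound becomes $C\delta^2\int_{\mathcal E^c}e^{b|d|}$. This is $O(\beta^{-\rho}e^{bM})$ by \eqref{eq:laplace}, because $K=|\mathcal E|$.
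\end{proof}

\begin{lemma}[Moments of the corrections]\label{lem:mom}
Let $|b|\in\{\beta,2\beta,4\beta\}$, $2\le k\le\bar k$ and $\bj\in\{1,\dots,J\}^k$, with $j^*$ occurring at least twice. Then $\E U^b_{\bj}=e^{bP_0f}\prod_l(bQ_{j_l}f)$, and
\[
\Bigl|\E\int U^b_{\bj}\Bigr|\le C\delta^k2^{-s|\bj|}Z_{|b|}(d),\qquad\Var\int U^b_{\bj}\le C\delta^{2k}\theta\,2^{|\bj|-j^*}Z_{|b|}(d)^2 .
\]
\end{lemma}

\begin{proof}
The statements on the mean follow from \eqref{eq:poisson} and \eqref{eq:haar}.

The variables $U^b_{\bj}(t)$ and $U^b_{\bj}(t')$ are independent unless $t$ and $t'$ share a cell of level $0$. If they do and $t\ne t'$, let $m$ be the last level at which they share a cell. We have $|Q_j|=P_{j-1}$ and
\[
\int P_i(t,y)P_{i'}(t',y)\,dy=P_{i\wedge i'}(t,t')\le h^{-1}2^{(i\wedge m)/2}2^{(i'\wedge m)/2}.
\]
In \eqref{eq:poisson} take $\phi=b(P_0+\sum_lz_lQ_{j_l})(t,\cdot)$, and define $\psi$ likewise from $t'$ and $z'$. On the torus $|z_l|=|z_l'|=\delta^{-1}2^{-(j_l\wedge m)/2}$, the bounds \eqref{eq:delta} and \eqref{eq:haar} give
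\[
\Bigl|\int(\phi+\psi)f-2bP_0f(t)\Bigr|\le C,\qquad\Bigl|\int\phi\psi q_2\Bigr|\le C\delta^2(1+k/\delta)^2\le C .
\]
Cauchy's estimate for the mixed derivative at zero yields
\[
|\Cov\{U^b_{\bj}(t),U^b_{\bj}(t')\}|\le Ce^{2bP_0f(t)}\delta^{2k}2^{\sum_l(j_l\wedge m)}.
\]
For fixed $t$, the points $t'$ with a given $m$ have measure at most $2^{-m}h$. As $j^*$ occurs twice, the exponent $\sum_l(j_l\wedge m)-m$ grows by at least one per step up to $m=j^*$. After that it falls by one per step. The variance is thus at most $C\delta^{2k}2^{|\bj|-j^*}h\int e^{2bP_0f}$. Finally, \eqref{eq:haar} and \eqref{eq:laplace} give
\begin{equation}\label{eq:square}
h\int e^{2bP_0f}\le ChZ_{2|b|}(d)\le C\theta Z_{|b|}(d)^2 .
\end{equation}
\end{proof}

\begin{lemma}[Reduction to the product term]\label{lem:red}
For $b\in\{\beta,2\beta,4\beta\}$,
\[
\widehat Z_b=Z_b(P_Jf)+\{\widehat Z_b^0-Z_b(P_0f)\}+O_p\bigl(\beta^{-\rho}Z_b(d)\bigr).
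\]
\end{lemma}

\begin{proof}
For $\alpha=0$ there is nothing to prove, so let $\alpha>0$. Expand the second factor of
\[
e^{\pm bP_Jf}=e^{\pm bP_0f}\exp\Bigl(\pm b\sum_{j=1}^JQ_jf\Bigr)
\]
to order $\bar k$ and integrate. By \eqref{eq:haar} and the choice of $\bar k$, the remainder is at most $C\delta^{\bar k}Z_b(d)\le C\beta^{-\rho}Z_b(d)$. A term in which $j^*$ occurs once integrates to zero, since its other factors are constant on cells of level $j^*-1$. This removes all terms of order one.

Each remaining term is either estimated without bias or omitted. By Lemma~\ref{lem:mom} and \eqref{eq:keep}, the expected absolute error from the terms of order $k$ is at most $CZ_b(d)$ times
\[
\delta^k\sum_{\bj\in\mathbb N^k}\min\bigl\{2^{-s|\bj|},\ \theta^{1/2}2^{(|\bj|-j^*)/2}\bigr\}.
\]
Fix the differences $j^*-j_l\ge0$ and let $D$ be their sum, so that $|\bj|=kj^*-D$. As a function of $j^*$, the first entry of the minimum decreases geometrically and the second increases geometrically. The two cross at the value
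\[
\theta^{\gamma_k}2^{-\gamma_kD/k},\qquad\gamma_k=\frac{ks}{k(2s+1)-1}.
\]
The sum over $j^*$ is at most a constant times this value, which in turn is summable over the differences. The bound is therefore $C\delta^k\theta^{\gamma_k}$.

We have $h^{ks+\gamma_k}\asymp\nu^{-k\gamma_k}$ and $k\gamma_ke_k=k+\rho+\alpha\gamma_k$. Hence
\[
\delta^k\theta^{\gamma_k}\asymp\beta^{-\rho}(\beta^{e_k}/\nu)^{k\gamma_k}.
\]
Here $\beta^{e_k}=\kappa_n^{e_k}\nu^{r/r_k}=O(\nu)$. Indeed, in Theorem~\ref{theo:upper} we have $\kappa_n=1$ and $r\le r_k$, and in Theorem~\ref{theo:sn} we have $r<r_k$ for $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
By \eqref{eq:poisson}, \eqref{eq:delta} and \eqref{eq:square}, $\widehat Z_b^0$ has mean $Z_b(P_0f)$ and variance at most $C\delta^2\theta Z_b(d)^2$. As $r\le r_1$, we have $\delta^2\theta\asymp\beta^{-2\rho}\beta^{e_1}/\nu\le\beta^{-2\rho}$. Moreover,
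\[
|\log Z_b(P_Jf)-\log Z_b(P_Jd)|\le b\norm{f-d}\le C\beta^{-\rho}.
\]
Lemmas~\ref{lem:det} and~\ref{lem:red} now give
\[
\log\widehat Z_b=bM-\alpha\log b+\log\{K\Gamma(1+\alpha)\}+O_p(\beta^{-\rho}).
\]
The two middle terms cancel in $\widehat M$. Thus $\widehat M-M=O_p(\beta^{-1-\rho})=O_p(\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:lower}}

It suffices to treat the two terms of the rate separately. For each we construct priors that are carried by the two hypotheses with probability tending to one, and whose data distributions are at total variation distance at most $1/4+o(1)$.

For the term $n^{-1/2}$, take $d_0(t)=\Delta(1-t^{1/\alpha})$, or $d_0=\Delta$ if $\alpha=0$. Compare it with $d_0+cn^{-1/2}$. The shift can be absorbed into $\zeta_1,\dots,\zeta_{n_0}$, so the distance is at most $c$.

For the other term we put $\nu=nN$ and choose $\eta$ and $h$ afresh. The data can be generated from a Poisson process of intensity $\nu$ on $[0,1]$ with marks $\mathcal N(d(t),1)$. To do so, keep each point with probability $n_0/n$, allot it at random to a curve before the break, and simulate everything else. It is therefore enough to consider this marked process.

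We take $d=\Delta(1+\eta-g)$ with $0\le g\le1$. Under prior $\vartheta\in\{0,1\}$ we shall have $\min g=\vartheta\eta$, so that $M=\Delta+\Delta\eta$ and $M=\Delta$, respectively. The H\"older constant of $g$ will depend only on $\alpha$, and for some $K\in[1/2,1]$ we shall have
\begin{equation}\label{eq:class}
\bigl|\,|\{g-\min g\le x\}|-Kx^\alpha\bigr|\le x^{\alpha+\rho},\qquad0<x\le1 .
\end{equation}
For $x>1$ this inequality is automatic. Hence $d\in\mathcal D$ for $L\ge L_0$.

\begin{lemma}[Matching moments on one interval]\label{lem:match}
Let $|I|\le2h$, $\nu h\ge1$ and $\nu ha^2\le1$. Let $\Pi_0,\Pi_1$ be priors for $g|_I$, both carried by one set of diameter at most $C_0a$ in the supremum norm. Suppose that they have the same joint moments $\E\,g(t_1)\cdots g(t_l)$ for all $l<k$. Then the squared Hellinger distance between the two laws of the data on $I$ is at most $C(\nu ha^2)^k$, where $C$ depends only on $C_0$ and $\Delta$.
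\end{lemma}

\begin{proof}
Let $m_g$ be the density of the data given $g$, and let $m_0,m_1$ be the mixtures. By Jensen's inequality the squared distance is at most
\[
\int\frac{(m_0-m_1)^2}{m_0}\le\int\Bigl\{\int\frac{(m_0-m_1)^2}{m_{g_0}}\Bigr\}\Pi_0(dg_0).
\]
Put $\psi=\Delta(g_0-g)$, $\psi'=\Delta(g_0-g')$ and $\Pi=\Pi_0-\Pi_1$. The inner integral equals $\Xi(1)$, where
\[
\Xi(z)=\iint\exp\Bigl\{\nu\int_I(e^{z\psi\psi'}-1)\,dt\Bigr\}\Pi(dg)\Pi(dg').
\]
The coefficient of $z^l$ in the integrand is a polynomial of degree at most $l$ in $g$. So the entire function $\Xi$ vanishes to order $k$ at zero. On $|z|=(\nu ha^2)^{-1}$ we have $|z\psi\psi'|\le C/(\nu h)\le C$, and hence $|\Xi|\le C$. The Schwarz lemma gives the claim.
\end{proof}

\paragraph{The case $\alpha>0$}
Choose $k$ with $r_k\le r$ such that $k=1$ or $e_k\ge e_{k-1}$. This is possible by \eqref{eq:diff}. Put
\[
u=\nu^{-1/e_k},\qquad\eta=c_1u^{1+\rho}=c_1\nu^{-r_k}.
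\]
Constants $C$ may depend on $k$, but not on the small constants $c_1,c_2,\varepsilon,\omega$ below. The occupation density of a function on a set is the density of the image of Lebesgue measure on that set. We write $\mathcal I^k$ for $k$-fold integration from zero.

\emph{Step 1: the two value distributions.}
Let $p_0(x)=\alpha x^{\alpha-1}\mathbf 1_{(0,1]}(x)$. Take a smooth $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
\[
\widetilde H=\chi(\cdot/u)\,\mathcal I^k\{p_0-p_0(\cdot-\eta)\},\qquad p_1=p_0-\widetilde H^{(k)} .
\]
On $[0,1]$, $\mathcal I^kp_0$ is a multiple of $x^{\alpha+k-1}$. Therefore
\begin{equation}\label{eq:H}
|\widetilde H^{(l)}(x)|\le C\eta x^{\alpha+k-2-l},\qquad x\ge2\eta,\quad0\le l\le k+1 .
\end{equation}
We have $p_1=p_0(\cdot-\eta)$ on $[0,u]$ and $p_1=p_0$ on $[2u,1]$. Also $|p_1/p_0-1|\le C\eta/x$ for $2\eta\le x\le1$. For large $n$, $p_1$ is thus a probability density with support $[\eta,1]$.

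Let $F_\vartheta$ be the distribution function of $p_\vartheta$. The difference $F_1(\eta+x)-x^\alpha$ vanishes for $0\le x\le u/2$. For $u/2<x\le1$ its modulus is at most $C\eta u^{\alpha-1}=Cc_1u^{\alpha+\rho}$. So for small $c_1$, every continuous $g$ with occupation density $p_\vartheta$ satisfies \eqref{eq:class} with $K=1$.

If $k=1$, take $g=F_\vartheta^{-1}$. These two functions are $(2/\alpha)$-Lipschitz and agree outside $[0,(2u)^\alpha]$. They differ by $\eta$ up to $F_1(u)$, and by at most $C\eta$ beyond it, by \eqref{eq:H}. The Kullback--Leibler divergence is at most $C\nu\eta^2u^\alpha=Cc_1^2$, which settles this case.

Now let $k\ge2$, and put
\[
a=c_2u^{1+\rho/k},\qquad a_0=\varepsilon a,\qquad h=(C_1a)^{1/s},
\]
where $\varepsilon\le\alpha/2$ and $C_1=C_1(k)$ is fixed in Step 4. Note that $\eta=o(a)$ and $a=o(u)$. We assemble $g$ from edge pieces, tent pieces, connectors and a filler. Edge and tent pieces are independent and have deterministic lengths in $[h,2h]$. All total lengths prescribed below are of larger order than $a$, hence than $h$, so they can be divided in this way.

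\emph{Step 2: edge pieces.}
These produce all values below $a_0$. For $j\in\{0,1\}$ and $0\le i\le k$ define the profiles
\[
x_{j,i}(v)=j\eta+(a_0-j\eta)|v|^{1/\alpha}+ia(1-|v|),\qquad v\in[-1,1].
\]
They all equal $a_0$ at $v=\pm1$. For uniform $v$, the variable $x_{j,0}(v)$ has density $p_j\mathbf 1_{[0,a_0]}/F_j(a_0)$. For $i\ge1$ the profile is convex in $|v|$, with slope at most $-a/2$. Its density is then supported in $[a_0,(k+1)a)$, monotone on its support, and at most $2/a$.

An edge piece of type $j$ consists of $2^{k-1}$ equal subintervals, indexed by the sets $S'\subset\{1,\dots,k\}$ of even size. Under prior $\vartheta$, draw $S$ uniformly among the subsets whose size has the parity of $j+\vartheta$. Subinterval $S'$ carries the profile $x_{j,\#(S'\triangle S)}$, with its argument rescaled. We use pieces of type $j$ of total length $2^{k-1}F_j(a_0)$.

Each piece is an affine function of the $k$ indicators $\mathbf 1\{l\in S\}$. Under either prior, any $k-1$ of these are independent and uniform. So the joint moments of order less than $k$ agree.

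As $S'$ varies, $S'\triangle S$ runs through all sets of one parity. The total occupation density $p^E_\vartheta$ of the edge pieces is therefore deterministic. The profile $x_{j,0}$ occurs, once per piece, exactly when $j=\vartheta$. Hence $p^E_\vartheta=p_\vartheta$ on $[0,a_0)$. On $(a_0,1]$, the supremum and the total variation of $p^E_\vartheta$ are at most $C\varepsilon^\alpha a^{\alpha-1}$. Finally, $p_0^E$ and $p_1^E$ have equal moments of order less than $k$.

\emph{Step 3: tent pieces.}
These produce, in expectation, the remaining difference
\[
\phi=p_0-p_1-(p_0^E-p_1^E).
\]
By Step 2, $H=\mathcal I^k\phi$ vanishes below $a_0$ and equals $\widetilde H$ on $[(k+1)a,\infty)$. Take a smooth $\psi$ supported in $[-1,1]$ whose integer translates sum to one. Put
\[
\phi_i=\{\psi(\cdot/a-i)H\}^{(k)},\qquad0\le i\le i_{\max}=\lceil2u/a\rceil .
\]
Then $\sum_i\phi_i=\phi$. Each $\phi_i$ is supported in $D_i=[a_0\vee(i-1)a,(i+1)a]$ and is orthogonal to polynomials of degree less than $k$.

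For $i\ge k+2$, Leibniz' rule and \eqref{eq:H} bound the total variation of $\phi_i$ by
\[
C\eta a^{-k}(ia)^{\alpha+k-2}\le C\eta a^{-k}u^{k-1}(ia)^{\alpha-1}=Cc_1c_2^{-k}(ia)^{\alpha-1}.
\]
For $i\le k+1$ it is at most $C$ times the total variation of $\phi$ on $[0,(k+2)a]$. The latter is at most $C\varepsilon^\alpha a^{\alpha-1}+C\eta a_0^{\alpha-2}$, and the second term is $o(a^{\alpha-1})$. Given $\omega$ and $c_2$, we can thus choose $\varepsilon$ and $c_1$ so that, for large $n$, every $\phi_i$ has total variation at most $\omega\{(i+1)a\}^{\alpha-1}$.

Let $b_i=(i+2)a$, and consider the signed measure $\pi_i(dy)=(b_i-y)\,d\phi_i(y)$ on $D_i$. Integration by parts shows that it annihilates polynomials of degree less than $k$. Its norm is at most $\ell_i=3\omega a\{(i+1)a\}^{\alpha-1}$. So $\pi_i=\ell_i(\pi_{i,0}-\pi_{i,1})$ for two probability measures on $D_i$ with equal moments of order less than $k$.

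A tent piece of group $i$ carries the profile $y+(b_i-y)|v|$, where $y\sim\pi_{i,\vartheta}$. This is affine in $y$, so the joint moments of order less than $k$ again agree. Group $i$ has total length $\ell_i$. For uniform $v$ the profile is uniform on $[y,b_i]$, and
\[
\int\frac{\mathbf 1_{[y,b_i]}(x)}{b_i-y}\,\pi_i(dy)=\phi_i(x)\quad\text{for almost all }x.
\]
The total occupation density $p^T$ of the tents therefore satisfies $\E_0p^T-\E_1p^T=\phi$. At most four groups reach any given level, and $b_i-y\ge a$. Hence $p^T\le C\omega p_0$ for every realization.

\emph{Step 4: assembly.}
Place the edge pieces first and then the tent groups in increasing order. Join their base levels $a_0<b_0<b_1<\cdots$ by linear connectors of slope $4/\alpha$. The connectors have occupation density $p^C=(\alpha/4)\mathbf 1_{[a_0,b_{i_{\max}}]}\le p_0/4$. Define
\[
p^F=p_\vartheta-p^E_\vartheta-p^T-p^C .
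\]
This function vanishes below $a_0$. For small $\omega$ and $\varepsilon$ and large $n$, it lies between $p_0/2$ and $2p_0$ on $(a_0,1]$. Its integral is one minus the length used so far, which is deterministic and the same under both priors.

In front of all other parts we place the filler. This is the function that decreases from $1$ to $a_0$ and has occupation density $p^F$. We obtain a continuous $g$ on $[0,1]$ whose occupation density is exactly $p_\vartheta$.

The function $g$ is the sum of a $(4/\alpha)$-Lipschitz function and of the deviations of the pieces from their base levels. The second summand has increments at most $C_1a\min(1,|t-t'|/h)$ for a suitable $C_1(k)$. By the choice of $h$, this is at most $|t-t'|^s$. So $d\in\mathcal D$ for every realization.

\emph{Step 5: the distance between the priors.}
Put $A=(1+\rho/k)/s$. Then $h\asymp u^A$ and
\[
e_k=2+2\rho/k+A-(A-\alpha)/k .
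\]
Since $sk\ge1/2$, we have $e_k-A\ge\alpha/k$, and so $\nu h\to\infty$. By \eqref{eq:diff}, the condition $e_k\ge e_{k-1}$ implies $\rho(2s-1/k)\le1-\alpha s$, that is, $A\ge2\rho+\alpha$. Consequently
\begin{equation}\label{eq:small}
\nu ha^2\le\nu hau\asymp u^{(A-\alpha-\rho)/k}\to0 .
\end{equation}

We first remove the randomness of the filler. By Step 3, $\bar p^F=\E_\vartheta p^F$ does not depend on $\vartheta$. Let $R$ and $\bar R$ be the integrals from zero of $p^F$ and $\bar p^F$. They agree above $3u$. Only the tent groups whose range contains $x$ contribute to the variance of $R(x)$, so
\[
\Var R(x)\le Chax^{\alpha-1}.
\]
Let $y=R^{-1}(\bar R(x))$. The bounds on $p^F$ give $y^\alpha\le4x^\alpha$, and then $|y-x|\le Cx^{1-\alpha}|R(x)-\bar R(x)|$. It follows that
\[
\E\int(R^{-1}-\bar R^{-1})^2\le C\int_{a_0}^{3u}x^{2-2\alpha}\,hax^{\alpha-1}\,x^{\alpha-1}\,dx\le Chau .
\]
Replace the filler by the deterministic one with occupation density $\bar p^F$. Given the pieces, the Kullback--Leibler divergence caused by this replacement has expectation at most $C\nu hau$. By Pinsker's inequality and \eqref{eq:small}, each data distribution changes by $o(1)$ in total variation.

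After the replacement, both laws are products that differ only on the edge and tent pieces. On these pieces $g\le3u$, so there are at most $(3u)^\alpha/h$ of them. By Lemma~\ref{lem:match}, the squared Hellinger distance is at most
\[
C\frac{u^\alpha}h(\nu ha^2)^k\le Cc_2^{2k+(k-1)/s}(\nu u^{e_k})^k=Cc_2^{2k+(k-1)/s}.
\]
We choose $c_2$ and $\omega$ small, and then $\varepsilon$ and $c_1$. This completes the case $\alpha>0$.

\paragraph{The case $\alpha=0$}
If $r\ge1/2$, the term $n^{-1/2}$ dominates. So let $r_\infty<r<1/2$, which implies $\rho s<1/2$. Put $\eta=\nu^{-r}$ and $a=\nu^{-\gamma}$, where
\[
\frac s{2s+1}<\gamma<\min\Bigl(s,\frac r{1+\rho}\Bigr).
\]
Then $\eta=o(a^{1+\rho})$. For fixed $k$, take $h$ with $1/h\in\mathbb N$ and $ka\le h^s\le2ka$. We have $\nu h\to\infty$, while $\nu ha^2$ decays as a power of $\nu$. Fix $k$ so large that $h^{-1}(\nu ha^2)^k\to0$.

Let $l_0,\dots,l_{k-1}$ be the Lagrange polynomials for the nodes $0,\dots,k-1$. The signed measure with mass $l_i(\eta/a)$ at $ia$ and mass $-1$ at $\eta$ annihilates polynomials of degree less than $k$. Let $\pi_0$ and $\pi_1$ be its normalized positive and negative parts. They have equal moments of order less than $k$. Moreover, $\pi_\vartheta$ has mass $1-O(\eta/a)$ at $\vartheta\eta$ and the rest in $\{a,\dots,(k-1)a\}$.

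With $y_i$ iid from $\pi_\vartheta$, define
\[
g(t)=\sum_{i=0}^{1/h}y_i\Phi(t/h-i),\qquad\Phi(v)=\frac{(1-|v|)^s}{(1-|v|)^s+|v|^s}\quad(|v|\le1),
\]
and $\Phi=0$ elsewhere. The translates of $\Phi$ sum to one, and the H\"older constant of $g$ is bounded by an absolute constant.

Fix $c>0$. By Markov's inequality, with probability tending to one at most $ca^\rho/h$ nodes have $y_i\ne\vartheta\eta$. Within distance $h$ of such a node, $g-\vartheta\eta\ge(a/4)(1-|t/h-i|)^s$. Elsewhere $g=\vartheta\eta$. Since $\rho\le1/s$,
\[
|\{0<g-\vartheta\eta\le x\}|\le2ca^\rho\min\{1,(4x/a)^{1/s}\}\le2c\,4^\rho x^\rho .
\]
For small $c$ this gives \eqref{eq:class}.

To compare the priors, change the law of the even nodes first and that of the odd nodes afterwards. Given the nodes of one parity, the others act independently and affinely on disjoint intervals of length at most $2h$. By Lemma~\ref{lem:match}, each change costs at most $Ch^{-1}(\nu ha^2)^k=o(1)$ in squared Hellinger distance. \qed

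\subsection{Proof of Theorem \ref{theo:sn}}

\begin{proof}
\emph{Linearization.}
The lemmas for Theorem~\ref{theo:upper} apply to each group, with $f$ and $q_p$ replaced by their group versions $f_\ell$ and $q_{p,\ell}$. We drop the index $\ell$ for the moment. Under \eqref{eq:first}, both $\delta$ and $\beta\eta$ are bounded by a negative power of $n$. Moreover,
\begin{equation}\label{eq:orders}
\beta^{-\rho}=o(\beta\eta),\qquad\beta^\alpha/\nu=\kappa_n^\alpha\eta^2,\qquad\delta\theta^{1/2}\asymp\kappa_n^{\alpha/2}\beta\eta .
\end{equation}

Put $S(\phi)=\sum_xW_x\phi(T_x)-\int\phi f$, which has conditional variance $\int\phi^2q_2$. For a cell $I$ of level $0$, let $f_I$ be the average of $f$ over $I$, and let $v_I=b^2h^{-2}\int_Iq_2\le C\delta^2$. By \eqref{eq:poisson}, the variable
\[
\Pi(b\mathbf 1_I/h)-e^{bf_I}\{1+S(b\mathbf 1_I/h)\}
\]
is centered and has variance $e^{2bf_I}(e^{v_I}-1-v_I)$. Summing over cells and signs and using \eqref{eq:square}, we get
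\[
\widehat Z_b^0-Z_b(P_0f)=bS\{2\sinh(bP_0f)\}+O_p\bigl(\delta^2\theta^{1/2}Z_b(d)\bigr).
\]
By \eqref{eq:haar}, replacing $P_0f$ by $d$ on the right costs $O_p\{(\delta+\beta\eta)\delta\theta^{1/2}Z_b(d)\}$.

Next, $\sinh(bP_Jd)$ is constant on cells of level $J$, and $\beta\norm{P_Jd-d}\le C\delta$. Taylor's formula therefore gives
\[
Z_b(P_Jf)-Z_b(P_Jd)=b\int2\sinh(bd)(f-d)+O_p\{(\delta+\beta\eta)\beta\eta Z_b(d)\}.
\]
Combining these facts with Lemmas~\ref{lem:det} and~\ref{lem:red} and with \eqref{eq:orders}, we obtain
\[
\frac{\widehat Z_b}{Z_b(d)}-1=b\Bigl\{S(w_b)+\int w_b(f-d)\Bigr\}+o_p(\beta\eta).
\]
The right side is $O_p(\kappa_n^{\alpha/2}\beta\eta)$, so its square is $o_p(\beta\eta)$. Taking logarithms and using \eqref{eq:laplace} yields
\begin{equation}\label{eq:lin}
\widehat M_\ell-M=S_\ell(w)+\int w(f_\ell-d)+o_p(\eta).
\end{equation}

\emph{The sampling term.}
We have $\int|w|\le9$ and $\norm w\le C\beta^\alpha$. Put $(a_1,a_2,a_4)=(1,-4,4)$. The identity $2\sinh x\sinh y=\cosh(x+y)-\cosh(x-y)$ and \eqref{eq:laplace} give
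\[
K\Gamma(1+\alpha)\beta^{-\alpha}\int w^2\longrightarrow\sum_{c,c'\in\{1,2,4\}}a_ca_{c'}\Bigl(\frac{cc'}{c+c'}\Bigr)^\alpha .
\]
For $\alpha=0$ the limit is $1$. For $\alpha>0$ it equals $\Gamma(\alpha)^{-1}\int_0^\infty(\sum_ca_cc^\alpha e^{-cx})^2x^{\alpha-1}dx>0$. Hence $\int w^2\asymp\beta^\alpha$.

Let $\varsigma(t)=\E\epsilon_1(t)^2+\E\xi_{11}^2$ and
\[
\bar q=2G\Bigl\{\frac{\mu_1^2+\varsigma}{\tau_0}+\frac{\mu_2^2+\varsigma}{1-\tau_0}\Bigr\}.
\]
This function lies between two positive constants. Lemma~\ref{lem:break} and the ergodic theorem in $C([0,1])$, applied to $\epsilon_i$ and $\epsilon_i^2$, show that $\norm{nNq_{2,\ell}-\bar q}=o_p(1)$ for every $\ell$. Put
\[
v_n^2=(nN)^{-1}\int w^2\bar q\asymp\beta^\alpha/(nN).
\]
Given the curves and the pilot sample, the variables $S_\ell(w)/v_n$ are independent, centered and compound Poisson. Their variances tend to one in probability. Their fourth cumulants are
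\[
v_n^{-4}\int w^4q_{4,\ell}=O_p\{\beta^\alpha/(nN)\}=o_p(1).
\]
Their conditional joint law thus tends to $\mathcal N(0,I_G)$ in probability.

\emph{The curve term.}
By (A1) and Lemma~\ref{lem:break}, the processes $\sqrt n(f_\ell-d)$ converge jointly to independent copies of $\{G/(\tau_0(1-\tau_0))\}^{1/2}\mathbb B(1)$. They are functions of the conditioning variables. Define
\[
\omega_n^2=v_n^2+\frac{G\sigma_n^2}{n\tau_0(1-\tau_0)}.
\]
Either of the two conditions in the theorem gives $\omega_n^2\asymp n^{-1}+\beta^\alpha/(nN)$. By \eqref{eq:orders}, the last sum is at most $2\kappa_n^\alpha\eta^2$. It is at least $\eta^2$, through its second term if $\nu=nN$ and through its first term otherwise.

The maps $x\mapsto\int wx/(\sqrt n\,\omega_n)$ are uniformly Lipschitz on $C([0,1])$. We may therefore replace the processes $\sqrt n(f_\ell-d)$ in \eqref{eq:lin} by their Gaussian limits, with an error $o(1)$ in the bounded Lipschitz metric. Together with the conditional limit for the sampling term, this proves
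\[
\bigl((\widehat M_\ell-M)/\omega_n\bigr)_{\ell\le G}\overset d\longrightarrow\mathcal N(0,I_G).
\]
All assertions now follow from the continuous mapping theorem.
\end{proof}

\section*{References}
\begin{description}[font=\normalfont,itemsep=0pt]
\item Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.
\item Belitser, E., Ghosal, S. and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. \emph{Ann. Statist.} 40.
\item Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.
\item Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68.
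\item Cai, L. and Hu, Q. (2024). From sparse to dense functional time series: phase transitions of detecting structural breaks and beyond. arXiv:2412.20858.
\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39.
\item Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. \emph{Ann. Statist.} 48.
\item Dette, H., Kokot, K. and Volgushev, S. (2020). Testing relevant hypotheses in functional time series via self-normalization. \emph{J. R. Stat. Soc. B} 82.
\item Girard, S., Guillou, A. and Stupfler, G. (2012). Estimating an endpoint with high-order moments. \emph{TEST} 21.
\item Hall, P. (1982). On estimating the endpoint of a distribution. \emph{Ann. Statist.} 10.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28.
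\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24.
\item Lepski, O. (1993). Estimation of the maximum of a nonparametric signal to within a constant. \emph{Theory Probab. Appl.} 38.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. \emph{J. Amer. Statist. Assoc.} 72.
\item Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. B} 72.
\item Wang, Y., Balakrishnan, S. and Singh, A. (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.
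\end{description}

\end{document}
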